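# Cube root asymptotics of randomized Quasi-Monte Carlo solutions to two-stage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether randomized Quasi-Monte Carlo scenarios give better first-stage decisions than Monte Carlo scenarios when the recourse is mixed-integer. We assume a rapidly decaying product density, a unique solution satisfying a second order condition, and nondegenerate jump hyperplanes that each involve at least four coordinates. For Sobol' points with nested uniform scrambling the answer is asymptotically negative: the solution error multiplied by $n^{1/3}$ has the same limit distribution and the same limiting moments as under Monte Carlo sampling. For normal data, a scalar decision and jumps not parallel to any axis, most randomly shifted lattice rules also have error $n^{-1/3}$ up to logarithms. If the solution is interior and the expected cost is sufficiently smooth, a correction step on the same scrambled scenarios converges faster than $n^{-1/2}$.

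## 1 Introduction

A two-stage stochastic mixed-integer program is usually solved by replacing its distribution with $n$ scenarios. The output that gets implemented is the first-stage solution $x_n$ of the scenario program. A method for generating scenarios should therefore be judged by the distance of $x_n$ from the true solution $x^*$ and by the true cost of $x_n$.

Leövey and Römisch [11] studied randomized Quasi-Monte Carlo (QMC) scenarios for these programs. Under a geometric condition, which forbids discontinuity faces parallel to coordinate axes, they showed that low order ANOVA terms of the integrands are smooth. For randomly shifted lattice rules they bounded the error of the optimal value by $O(n^{-1+\varepsilon})$ plus a remainder governed by the effective dimension. Their experiments show large gains over Monte Carlo. Both the analysis and the reported rates concern optimal values.

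Here we determine what happens to the decisions. We assume a rapidly decaying product density, a second order condition at $x^*$, and nondegenerate jump hyperplanes that each involve at least four of the $d$ coordinates. These are conditions (A1)–(A6) below. For normal data and $d\ge4$, the requirement of four coordinates holds after almost every rotation.

Our main result (Theorem 1) states that $n^{1/3}(x_n-x^*)$ converges to the minimizer of a Gaussian process with quadratic drift, and that *this limit is the same for Monte Carlo samples and for Sobol' points with nested uniform scrambling*. The costs, the right-hand sides and the technology matrix may all be random. Whenever the limit is nonzero, the ratio of the two mean square errors tends to one. So do the ratios of the expected optimality gaps and of the biases. Thus the nets gain neither a power of $n$ nor a constant factor, although their optimal values converge at least at the rate $n^{-1/2-1/(2d)+\varepsilon}$.

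The reason is a mismatch of scales. Two competing decisions are distinguished by the scenarios in a slab of width $n^{-1/3}$ around a jump. A net resolves a hyperplane involving four coordinates only down to the width $n^{-1/4}$. The proof has to show that inside the thinner slab the dependence between the points disappears from all cumulants.

Theorem 2 finds the same exponent, up to logarithms, for most randomly shifted lattice rules. It is restricted to normal data, a scalar decision and jumps not parallel to any axis. Theorem 3 shows that the loss comes from minimizing the scenario program exactly. If $x^*$ is interior and the expected cost is sufficiently smooth, a local interpolation step on the same scrambled scenarios converges faster than $n^{-1/2}$.

For independent samples, cube root limits are due to Kim and Pollard [10], and the Monte Carlo half of Theorem 1 follows their scheme. Limit theorems for Monte Carlo optimal values of stochastic integer programs are in [3]. The general theory in [15] gives the solution rate $n^{-1/4}$ under quadratic growth. For QMC in stochastic optimization we refer to [6,14], and for the integration error of discontinuous functions to [4,12]. The central limit theorems in [13] (scrambled nets, smooth integrands) and [5] (Hilbert curve sampling) concern a fixed integrand. We know of no earlier limit law or lower bound for QMC solutions of stochastic mixed-integer programs.

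Section 2 describes the integrands and Sect. 3 contains two tools for scrambled nets. The three theorems are proved in Sects. 4, 5 and 6.

## 2 Two-stage stochastic mixed-integer programs

The program under study is

$$v=\min_{x\in X}F(x),\qquad F(x)=\int_\Xi f_x(\xi)\rho(\xi)\,d\xi,\qquad f_x(\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-T(\xi)x). \tag{1}$$

Here $X\subset\mathbb R^m$, the maps $q,h,T$ are affine in $\xi\in\Xi\subseteq\mathbb R^d$, and, with $W=(W_1,W_2)$,

$$\Phi(u,t)=\inf\{\langle u,y\rangle: Wy\le t,\ y=(y_1,y_2)\in\mathbb R^{m_1}\times\mathbb Z^{m_2}\}. \tag{2}$$

Let $\mathcal T$ be the set of $t$ for which (2) is feasible, and let $\mathcal U=\{W^\top\pi:\pi\le0\}$. We assume the following.

**(A1)** $W$ is rational.

**(A2)** $\Xi$ is a product of open intervals $I_j$, $j\in\mathfrak D=\{1,\dots,d\}$, and $\rho(\xi)=\prod_j\rho_j(\xi_j)$. Each density $\rho_j$ is positive and continuous on $I_j$, and $(1+|s|)^k\rho_j(s)$ is bounded for every $k$.

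**(A3)** $X$ is nonempty and compact, and $(q(\xi),h(\xi)-T(\xi)x)\in\mathcal U\times\mathcal T$ on $X\times\Xi$.

The marginal distribution functions define a bijection $\phi:\Xi\to(0,1)^d$. We use it to identify functions on $\Xi$ with functions on the unit cube. The symbol $\|\cdot\|_p$ denotes the $L_p$ norm of such functions and of random variables. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

By (A1), the cone $\{w\ge0:W_1^\top w=0\}$ has a finite set $\mathcal W$ of generators with $W_2^\top w\in\mathbb Z^{m_2}$. By Farkas' lemma, an integer vector $y_2$ extends to a feasible point of (2) if and only if

$$\lfloor\langle w,t\rangle\rfloor\ge\langle W_2^\top w,y_2\rangle\qquad(w\in\mathcal W). \tag{3}$$

Jumps can therefore occur only where one of the functions

$$\theta_w(x,\xi)=\langle w,h(\xi)-T(\xi)x\rangle=\langle a_w(x),\xi\rangle+\beta_w(x)$$

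is an integer. Unlike [11], we do not confine $y_2$ to a finite set. For $\Xi=\mathbb R^d$, that restriction and (A3) would make each $\theta_w(x,\cdot)$ bounded below, hence constant.

**(A4)** For each $w\in\mathcal W$, either $a_w(x)\ne0$ for all $x\in X$, or $a_w$ vanishes on $X$ and $\lfloor\beta_w\rfloor$ is locally constant on $X$.

Let $\mathcal W_1$ be the set of generators of the first kind. The second kind covers, for example, deterministic bounds on $y$. We write $[\xi]=\lceil1+\|\xi\|_\infty\rceil$.

**Lemma 1** *Assume (A1)–(A3). Then $f_x(\xi)$ is lower semicontinuous in $x$, and $|f_x(\xi)|\le C[\xi]^2$. If $\lfloor\theta_w(x,\xi)\rfloor=\lfloor\theta_w(x',\xi')\rfloor$ for all $w\in\mathcal W$, then*

$$|f_x(\xi)-f_{x'}(\xi')|\le C([\xi]+[\xi'])^2(\|x-x'\|+\|\xi-\xi'\|). \tag{4}$$

*Proof* Let $(u,t)\in\mathcal U\times\mathcal T$. The linear relaxation of (2) has a solution $y^0$ with $\|y^0\|\le C\|t\|$, namely the point of least norm in an optimal minimal face.

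We use the proximity argument of [2]. Let $y$ be feasible for (2). The signs of the components of $W(y-y^0)$ determine one of finitely many rational cones. Hence $y-y^0=\sum_i\lambda_ie_i$, where $\lambda_i\ge0$ and the $e_i$ are fixed integer generators of that cone. Put $e=\sum_i\lfloor\lambda_i\rfloor e_i$. Both $y-e$ and $y^0+e$ satisfy the inequalities, so $\langle u,e\rangle\ge0$. Thus $y-e$ is feasible for (2), costs no more than $y$, and is within distance $C$ of $y^0$.

Consequently (2) has a solution of norm at most $C(1+\|t\|)$. This gives lower semicontinuity, the growth bound, and

$$|\Phi(u,t)-\Phi(u',t)|\le C(1+\|t\|)\|u-u'\|.$$

If the integer parts in (3) agree for $t$ and $t'$, the same vectors $y_2$ are feasible for both. Hoffman's lemma for the system in $y_1$ then gives $|\Phi(u,t)-\Phi(u,t')|\le C\|u\|\|t-t'\|$. These two estimates imply (4). □

For $x\in X$, $\eta>0$ and a sufficiently large constant $C_0$ we define

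$$B_{x,\eta}(\xi)=C_0[\xi]^2\Big(\min\{\eta,1\}+\sum_{w\in\mathcal W_1}\mathbf 1\{\operatorname{dist}(\theta_w(x,\xi),\mathbb Z)\le C_0\eta[\xi]\}\Big).$$

**Lemma 2** *Assume (A1)–(A4). The following hold uniformly in $x\in X$ and $\eta>0$.*

*(a) $|f_{x'}-f_x|\le B_{x,\eta}$ for all $x'\in X$ with $\|x'-x\|\le\eta$.*

*(b) $\|B_{x,\eta}\|_p^p\le C_p\eta$ for every $p\ge1$.*

*(c) For $R\ge1$, the functions $f_x$ and $B_{x,\eta}$ are bounded by $CR^2$ on $\Xi\cap[-R,R]^d$. Their variation along any axis-parallel segment in this set is at most $CR^3$.*

*Proof* For small $\eta$, part (a) follows from (A4) and Lemma 1, since $|\theta_w(x',\xi)-\theta_w(x,\xi)|\le C\eta[\xi]$. For the remaining $\eta$ it follows from the growth bound.

For (b), let $w\in\mathcal W_1$. By compactness, $|a_{w,j}(x)|\ge c_0$ for some $j$. Fix the vector $\xi^{-j}$ of the other coordinates. Within $i\le\xi_j\le i+1$, the indicator belonging to $w$ is supported on a set of length at most $C\eta(1+|i|)[\xi^{-j}]$. Summing over $i$ and using (A2), we get

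$$\int[\xi]^{2p}\,\mathbf 1\{\operatorname{dist}(\theta_w(x,\xi),\mathbb Z)\le C_0\eta[\xi]\}\,\rho_j(\xi_j)\,d\xi_j\le C\eta[\xi^{-j}]^{2p+1}. \tag{5}$$

Integration over $\xi^{-j}$ proves (b).

For (c), split the segment into $O(R)$ intervals on which $B_{x,\eta}$ and all $\lfloor\theta_w\rfloor$ are constant, and apply Lemma 1. □

In particular, $F$ is Lipschitz continuous on $X$. The last two assumptions concern the solution.

**(A5)** Problem (1) has a unique solution $x^*$. Near $x^*$, the set $X$ coincides with $x^*+K$ for a convex polyhedral cone $K$, and

$$F(x^*+s)=v+\langle\gamma,s\rangle+\tfrac12\langle As,s\rangle+o(\|s\|^2)\qquad(s\in K).$$

The symmetric matrix $A$ is positive definite on the span of the critical cone $K_0=\{s\in K:\langle\gamma,s\rangle=0\}$.

**(A6)** For $w\in\mathcal W_1$, the vector $a_w(x^*)$ has at least four nonzero components. If $(w,k)$ and $(w',k')$ in $\mathcal W_1\times\mathbb Z$ define the same hyperplane $\{\xi:\theta_w(x^*,\xi)=k\}$, then $\theta_w-k$ and $\theta_{w'}-k'$ are proportional as functions of $(x,\xi)$.

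Condition (A5) allows integer first-stage variables, since these are constant near $x^*$.

**Remark 1** Let $\xi$ be standard normal and $d\ge4$. Replacing $\xi$ by $Q\xi$ with $Q$ orthogonal leaves $F$ unchanged. For Haar almost every $Q$, no component of $Q^\top a_w(x^*)$, $w\in\mathcal W_1$, vanishes. So the first part of (A6) is generic in the sense of [11, Sect. 6].

Suppose also that $q$ and $T$ are deterministic and that $h(\xi)-Tx=h(\xi-Ex)$ for some matrix $E$. Then (A4) and the second part of (A6) hold automatically. Moving the shift $Ex$ into the density shows that $F$ is infinitely differentiable.

Let $\mathcal H$ be the locally finite family of hyperplanes in (A6). Let $H\in\mathcal H$ be defined by $(w,k)$, and let $\xi\in H\cap\Xi$ lie on no other member of $\mathcal H$. By (4), $f_{x^*}$ has a limit at $\xi$ from each side of $H$. Denote their absolute difference by $\sigma_H(\xi)$. With $v_H(\xi)=T(\xi)^\top w/\|a_w(x^*)\|$, which is determined up to sign, we set

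$$|s|_*=\sum_{H\in\mathcal H}\int_{H\cap\Xi}\sigma_H(\xi)^2\,|\langle v_H(\xi),s\rangle|\,\rho(\xi)\,d\mathrm{vol}_{d-1}(\xi).$$

Thus $|s|_*>0$ means that moving the decision in the direction $s$ displaces a jump.

Fix an integer $b\ge2$. Let $Q_\nu$ be the subset of $\Xi$ corresponding to the box $[b^{-\nu},1-b^{-\nu})^d$.

**Proposition 1** *Assume (A1)–(A6). Then $|\cdot|_*$ is a finite seminorm on the span of $K$, and*

$$\lim_{\eta\downarrow0}\eta^{-1}\|f_{x^*+\eta s}-f_{x^*+\eta s'}\|_2^2=|s-s'|_*\qquad(s,s'\in K). \tag{6}$$

*The same holds with the integrals on both sides restricted to $Q_\nu$. Moreover,*

$$\lim_{\nu\to\infty}\ \sup_{0<\eta\le1}\eta^{-1}\|B_{x^*,\eta}\mathbf 1_{\Xi\setminus Q_\nu}\|_2^2=0. \tag{7}$$

*Proof* The complement of $Q_\nu$ is covered by $d$ sets, each defined by a condition on one coordinate. On each of them apply (5) in a different coordinate, which (A6) permits. Dominated convergence gives (7).

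Only finitely many hyperplanes meet the closure of $Q_\nu$. On $Q_\nu$, the difference in (6) is bounded, and by (4) it is $O(\eta)$ outside slabs of width $O(\eta)$ around these hyperplanes. Different slabs overlap in measure $O(\eta^2)$.

Parametrize the slab around $H$ by $\xi+\eta\lambda e$, where $\xi\in H$, $\lambda$ is bounded and $e=a_w(x^*)/\|a_w(x^*)\|$. Then

$$\theta_w(x^*+\eta s,\xi+\eta\lambda e)-k=\eta\|a_w(x^*)\|\big(\lambda-\langle v_H(\xi),s\rangle\big)+O(\eta^2).$$

By (4) and (A6), the absolute difference converges for almost every $(\xi,\lambda)$. Its limit is $\sigma_H(\xi)$ if $\lambda$ lies between $\langle v_H(\xi),s\rangle$ and $\langle v_H(\xi),s'\rangle$, and zero otherwise. Dominated convergence proves the restricted form of (6). Now let $\nu\to\infty$, using (7) and Lemma 2. □

## 3 Scrambled nets on thin sets

Let $U^1,\dots,U^n$ be random points, each uniformly distributed on the cube. We write

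$$F_n(x)=\frac1n\sum_{i=1}^nf_x(U^i),\qquad v_n=\min_XF_n,\qquad S(g)=\sum_{i=1}^n\Big(g(U^i)-\int g\Big).$$

Let $x_n$ be any measurable minimizer of $F_n$ on $X$. The probability space is taken to be complete, so the suprema below are measurable.

An elementary box of level $k\in\mathbb N_0^d$ is a product of $b$-adic intervals of lengths $b^{-k_j}$. For $n=b^M$ we consider deterministic points $\bar U^1,\dots,\bar U^n$ with the following property, where the integer $\tau\ge0$ does not depend on $n$.

**(N)** Every elementary box $V$ of volume $|V|\ge b^\tau/n$ contains exactly $n|V|$ points. Every elementary box of volume at most $b^{-\tau}/n$ contains at most one point.

The first $b^M$ points of a Sobol', Faure or Niederreiter sequence satisfy (N). Indeed, by [21] there are positive integers $e_j$ such that, whenever $e_j$ divides $k_j$ for all $j$, each box of level $k$ contains exactly one of the first $b^{|k|}$ points, and exactly one point of each later block of that length. Rounding levels up or down gives (N) with $\tau=\sum_j(e_j-1)$.

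*Nested uniform scrambling* [16] attaches an independent uniform permutation of the digits to each coordinate $j$ and each $b$-adic interval. The permutation of an interval of length $b^{-\ell}$ acts on digit $\ell+1$ of every $\bar U^i_j$ in that interval. Throughout, a *scrambled net* is the result $U^1,\dots,U^n$ of applying this to points satisfying (N). Scrambling preserves (N) almost surely.

Let $E_{j,\ell}$ be the operator that averages in the $j$th variable over $b$-adic intervals of length $b^{-\ell}$.

We first need an auxiliary moment bound. For independent points it is Rosenthal's inequality [19], and for scrambled nets with $p=2$ it is due to Owen [17]. We include a proof by the usual square function method.

**Lemma 3** *Let $p\ge2$ be a power of two. For Monte Carlo samples and for scrambled nets,*

$$\|S(g)\|_p\le C\big(n^{1/2}\|g\|_2+n^{1/p}\|g\|_p\big),$$

*where $C$ depends only on $p,b,d,\tau$. Only the first half of (N) is needed.*

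*Proof* By density we may assume that $g$ is a $b$-adic step function. We may also assume $M\ge\tau+d$. Put $\Delta_k=\prod_j(E_{j,k_j}-E_{j,k_j-1})$ with $E_{j,-1}=0$. By (N), $S(\Delta_kg)=0$ for $|k|\le M-\tau$. Hence

$$S(g)=\sum_{|k|>M-\tau}\ \sum_VD_{k,V},\qquad D_{k,V}=\sum_{i:\,\bar U^i\in V}\Delta_kg(U^i),$$

where $V=\prod_jV_j$ runs through the boxes of level $((k_j-1)_+)_j$.

Fix the permutations of all coordinates except $j$. If $k_j=0$, then $D_{k,V}$ is constant. Otherwise it depends only on the permutation of $V_j$ and on those of longer intervals, and it has mean zero with respect to the former. Ordering intervals by decreasing length therefore gives martingale differences in each coordinate.

Burkholder's inequality [1] states that $\|\sum d_i\|_p$ and $\|(\sum|d_i|^2)^{1/2}\|_p$ are comparable for Hilbert space valued martingale differences, with constants depending only on $p\in(1,\infty)$. Apply it once in each coordinate. Every $V$ above contains at most $b^{\tau+d}$ points. With $\Gamma=\sum_k(\Delta_kg)^2$ we obtain

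$$\|S(g)\|_p^2\le C\Big\|\sum_{k,V}D_{k,V}^2\Big\|_{p/2}\le C\Big\|\sum_i\Gamma(U^i)\Big\|_{p/2}.$$

Since $\int\Gamma=\|g\|_2^2$, this settles $p=2$.

For $p\ge4$, the right-hand side is at most $C(n\|g\|_2^2+\|S(\Gamma)\|_{p/2})$. Burkholder's inequality on the cube, again applied $d$ times, gives $\|\Gamma\|_r\le C\|g\|_{2r}^2$ for $r\ge1$. By induction on $p$,

$$\|S(g)\|_p\le C\big(n^{1/2}\|g\|_2+n^{1/4}\|g\|_4+n^{1/p}\|g\|_p\big).$$

By Hölder's inequality, the middle term does not exceed the larger of the other two. □

The next result is the key step. It shows that scrambled nets behave like independent samples on slabs of width about $n^{-1/3}$. The proof uses cumulants and dependency graphs, as in [8], after conditioning on the leading digits. A *cell* is an elementary box of level $(\ell,\dots,\ell)$.

**Proposition 2** *Let $\ell=\ell_n$ satisfy $b^{-\ell}=n^{-1/3+o(1)}$. Let $g_n=\sum_Jg_{n,J}$, where $J\subseteq\mathfrak D$ and $|J|\ge4$. Suppose that, for a constant $L$,*

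*(i) $|g_{n,J}|\le L$, and $E_{j,\ell}\,g_{n,J}=0$ for all $j\in J$;*

*(ii) $g_{n,J}$ vanishes outside a union $\Omega_{n,J}$ of cells, at most $L$ of which meet any line parallel to the $j$th axis, $j\in J$.*

*If $n^{1/3}\|g_n\|_2^2\to\sigma^2$, then for scrambled nets $n^{-1/3}S(g_n)$ converges in distribution to $N(0,\sigma^2)$.*

*Proof* Let $\mathcal F$ be generated by the permutations acting on the first $\ell$ digits. Call $i$ and $i'$ *linked in coordinate $j$* if $\bar U^i_j$ and $\bar U^{i'}_j$ share their first $\ell$ digits. Given $\mathcal F$, the remaining digits of $U^i_j$ are uniform. They are independent across different coordinates and across different classes of linked indices.

By (i), $\mathbb E(S(g_n)\mid\mathcal F)=0$. The $p$th conditional cumulant $\kappa_p$ of $S(g_n)$ is the sum of the joint conditional cumulants of

$$g_{n,J_1}(U^{i_1}),\ \dots,\ g_{n,J_p}(U^{i_p})$$

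over all indices $i_\mu$ and sets $J_\mu$. Each joint cumulant is bounded. It vanishes unless all of the following hold.

(α) The links make the positions $1,\dots,p$ a connected graph.

(β) For every position $\mu$ and every $j\in J_\mu$, position $\mu$ is linked in coordinate $j$ to another position.

(γ) $U^{i_\mu}\in\Omega_{n,J_\mu}$ for every $\mu$.

If (α) fails, the variables split into conditionally independent groups. If (β) fails at $\mu$, then by (i) every mixed moment containing the $\mu$th variable is zero. Finally, (γ) is an $\mathcal F$-measurable event outside which one of the variables vanishes.

*The variance.* For $p=2$, condition (β) places both net points in an elementary box of volume $b^{-4\ell}$. For large $n$, (N) forces $i_1=i_2$. Hence $\kappa_2=\sum_i\bar g(U^i)$, where $\bar g$ is the cellwise average of $g_n^2$. Its mean is $n\|g_n\|_2^2$. By Lemma 3 and (ii), its standard deviation is $O((nb^{-\ell})^{1/2})=o(n^{2/3})$. Thus $n^{-2/3}\kappa_2\to\sigma^2$ in probability.

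*Ordering the positions.* Let $p\ge3$, and consider a tuple satisfying (α) and (β). For an ordering of the positions, let $c_\mu$ be the number of coordinates in which position $\mu$ is linked to an earlier position. We claim that some ordering satisfies

$$c_\mu\ge1\ \text{ for all }\mu\ge2,\qquad c_\mu\ge2\ \text{ for at least two positions}. \tag{8}$$

By (α), we can achieve the first property starting from any linked pair. By (β), $c_p\ge4$. If some pair is linked in two coordinates, start with it, so that $c_2\ge2$. Otherwise position $p-1$ is linked to position $p$ in at most one coordinate, and (β) gives $c_{p-1}\ge3$. This proves the claim. At the cost of a factor $p!$, it suffices to count tuples satisfying (8).

*Counting.* Let $r_{\mu j}$ be the largest number of leading digits, capped at $\ell$, that $\bar U^{i_\mu}_j$ shares with one of $\bar U^{i_1}_j,\dots,\bar U^{i_{\mu-1}}_j$. Put $r_{1j}=0$. Fix the array $(r_{\mu j})$ and the sets $J_\mu$; there are $n^{o(1)}$ possibilities.

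Given the earlier indices, $\bar U^{i_\mu}$ lies in one of at most $p^d$ boxes of level $(r_{\mu j})_j$. By (N), the number of choices for $i_\mu$ is at most

$$C\max\{1,\ nb^{-\sum_jr_{\mu j}}\}.$$

Suppose that $r_{\mu j}<\ell$ for some $j\in J_\mu$. The digits $r_{\mu j}+2,\dots,\ell$ of $U^{i_\mu}_j$ come from permutations that no earlier point has used. By (ii), the probability of $U^{i_\mu}\in\Omega_{n,J_\mu}$, given the earlier points, is at most $Lb^{r_{\mu j}+1-\ell}$. The product of this probability and the number of choices is at most

$$C\max\{1,\ nb^{-(1+c_\mu)\ell}\}=n^{(2-c_\mu)_+/3+o(1)}.$$

If there is no such $j$, then $c_\mu\ge4$. The number of choices is then bounded, and the same estimate holds.

By (8), $\sum_\mu(2-c_\mu)_+\le2+(p-3)=p-1$. Multiplying over $\mu$ gives

$$\mathbb E|\kappa_p|\le n^{(p-1)/3+o(1)}=o(n^{p/3}).$$

So all conditional cumulants of $n^{-1/3}S(g_n)$ converge in probability to those of $N(0,\sigma^2)$. Every subsequence has a further subsequence along which they all converge almost surely. The method of moments gives conditional convergence in distribution along it. Taking expectations completes the proof. □

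## 4 Limit distribution of first-stage solutions

We begin with a chaining estimate, stated so that it also serves in Sect. 5.

**Lemma 4** *Assume (A1)–(A4), and let $p\ge2$ and $\eta_n>0$. Suppose that $\|S(g)\|_p\le C\sqrt{n\eta}$ whenever $\eta\ge\eta_n$ and either $g=B_{x,\eta}$, or $g=f_x-f_{x'}$ with $\|x-x'\|\le\eta$. Then, for $x_0\in X$ and $r\ge\eta_n$,*

$$\Big\|\sup_{x\in X,\ \|x-x_0\|\le r}|S(f_x-f_{x_0})|\Big\|_p\le C\sqrt{nr}\sum_{0\le i\le\log_2(r/\eta_n)}2^{i(m/p-1/2)}+Cn\eta_n.$$

*Proof* Let $I=\lfloor\log_2(r/\eta_n)\rfloor$. For $i\le I$, choose a $2^{-i}r$-dense subset $X_i$ of the index set with at most $C2^{im}$ points, where $X_0=\{x_0\}$. Join each point of $X_i$ to a nearest point of $X_{i-1}$. The maximum of the corresponding increments of $S$ has $L_p$ norm at most $C2^{im/p}(n2^{-i}r)^{1/2}$.

If $x$ is within $\eta=2^{-I}r$ of $x'\in X_I$, Lemma 2 gives $|S(f_x-f_{x'})|\le S(B_{x',\eta})+Cn\eta$. The maximum over $x'$ is bounded in the same way. Summing over the levels proves the claim. □

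Put $\delta=n^{-1/3}$ and, for $x^*+\delta s\in X$,

$$Z_n(s)=n^{-1/3}S(f_{x^*+\delta s}-f_{x^*}).$$

For Monte Carlo samples and scrambled nets, Lemmas 2 and 3 verify the hypothesis of Lemma 4 with $\eta_n=1/n$. Hence, for every power of two $p>2m$,

$$\Big\|\sup_{\|s-s_0\|\le R}|Z_n(s)-Z_n(s_0)|\Big\|_p\le C\sqrt R\qquad(R\ge n^{-2/3}). \tag{9}$$

**Proposition 3** *Assume (A1)–(A6). There is a centered Gaussian process $G$ on $K$ with continuous paths, $G(0)=0$ and*

$$\mathbb E(G(s)-G(s'))^2=|s-s'|_*.$$

*For Monte Carlo samples and for scrambled nets, $Z_n$ converges in distribution to $G$ in the uniform norm on every compact subset of $K$.*

*Proof* Let $g_n$ be a fixed finite linear combination of functions $f_{x^*+\delta s}-f_{x^*}$ with $s\in K$. By Proposition 1 and polarization, $\delta^{-1}\|g_n\|_2^2$ tends to the variance $\sigma^2$ prescribed for the same combination of values of $G$. Likewise $\delta^{-1}\|g_n\mathbf 1_{Q_\nu}\|_2^2\to\sigma_\nu^2$, and $\sigma_\nu\to\sigma$ as $\nu\to\infty$.

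For Monte Carlo samples, $\int g_n=O(\delta)$ and $\|g_n\|_4^4=O(\delta)$. Lyapunov's theorem gives the limit $N(0,\sigma^2)$ for $n^{-1/3}S(g_n)$.

For scrambled nets, fix $\nu$ and choose $\ell$ with $b^{-\ell}\asymp\delta\log n$. Constants may now depend on $\nu$. On $Q_\nu$, the function $g_n$ is bounded, and it is $O(\delta)$ outside the sets

$$N_w=\{\xi\in Q_\nu:\operatorname{dist}(\theta_w(x^*,\xi),\mathbb Z)\le C\delta\},\qquad w\in\mathcal W_1.$$

Partition their union into sets $N_w'\subseteq N_w$. Let $J_w$ be the support of $a_w(x^*)$, and define

$$\tilde g_n=\sum_{w\in\mathcal W_1}\ \prod_{j\in J_w}(\mathrm{Id}-E_{j,\ell})\,(g_n\mathbf 1_{N_w'}).$$

In cube coordinates, $\theta_w(x^*,\cdot)$ is Lipschitz on $Q_\nu$, and its partial derivatives in the directions $j\in J_w$ are bounded away from zero. A line in such a direction therefore meets $N_w$ in length $O(\delta)$, and it meets only $O(1)$ of the cells that intersect $N_w$. So $\tilde g_n$ satisfies (i) and (ii) of Proposition 2.

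For $j\in J_w$, the function $E_{j,\ell}(g_n\mathbf 1_{N_w'})$ has supremum norm $O(\delta b^\ell)=O(1/\log n)$ and $L_1$ norm $O(\delta)$. Its squared $L_2$ norm is thus $o(\delta)$. Since the $E_{j,\ell}$ are commuting orthogonal projections,

$$\|g_n\mathbf 1_{Q_\nu}-\tilde g_n\|_2^2=o(\delta).$$

By Proposition 2 and Lemma 3, $n^{-1/3}S(g_n\mathbf 1_{Q_\nu})$ has the limit $N(0,\sigma_\nu^2)$. By (7) and Lemma 3, the contribution of $\Xi\setminus Q_\nu$ tends to zero in $L_2$ as $\nu\to\infty$, uniformly for large $n$. This proves convergence of the finite-dimensional distributions.

Finally, cover a compact subset of $K$ by $O(\varepsilon^{-m})$ balls of radius $\varepsilon$. By (9), the modulus of continuity of $Z_n$ at scale $\varepsilon$ has $L_p$ norm $O(\varepsilon^{1/2-m/p})$ for large $n$. So $Z_n$ is asymptotically equicontinuous. This yields both the continuous version of $G$ and the asserted convergence [22, Sect. 1.5]. □

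We can now prove the main result. Let

$$\Lambda(s)=\tfrac12\langle As,s\rangle+G(s).$$

**Theorem 1** *Assume (A1)–(A6). Almost surely, $\Lambda$ has a unique minimizer $s^*$ on $K_0$. Both for Monte Carlo samples and for nested uniformly scrambled nets satisfying (N),*

$$n^{1/3}(x_n-x^*)\to s^*,\qquad n^{2/3}(F(x_n)-v)\to\tfrac12\langle As^*,s^*\rangle,\qquad n^{2/3}(v_n-F_n(x^*))\to\Lambda(s^*) \tag{10}$$

*in distribution, with convergence of all moments.*

*If $|s|_*>0$ for some $s\in K_0$, then the three limits are nonzero almost surely. In that case each of*

$$\mathbb E\|x_n-x^*\|^2,\qquad\mathbb EF(x_n)-v,\qquad v-\mathbb Ev_n$$

*is asymptotic to a positive constant times $n^{-2/3}$, and the constant is the same for both sampling methods.*

*Proof* We proceed in four steps.

*Moment bounds.* Optimality gives $\langle\gamma,s\rangle\ge0$ on $K$. Hoffman's lemma then gives

$$\operatorname{dist}(s,K_0)\le C\langle\gamma,s\rangle\qquad(s\in K). \tag{11}$$

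Also, $\langle As,s\rangle\ge c_0\|s\|^2-C\|s\|\operatorname{dist}(s,K_0)$. Together with (A5), these estimates imply

$$F(x)-v\ge c_0\|x-x^*\|^2 \tag{12}$$

near $x^*$. By continuity, compactness and uniqueness, (12) holds on all of $X$.

The point $s_n=(x_n-x^*)/\delta$ minimizes

$$\Lambda_n(s)=\delta^{-2}\big(F_n(x^*+\delta s)-F_n(x^*)\big)=\delta^{-2}\big(F(x^*+\delta s)-v\big)+Z_n(s).$$

Let $Y_n=\sup_s|Z_n(s)|/(1+\|s\|)$. Applying (9) with $R=2^i$ gives $\|Y_n\|_p\le C\sum_{i\ge0}2^{-i/2}$. From $\Lambda_n(s_n)\le0$ and (12) we get

$$\|s_n\|\le C(1+Y_n),\qquad|Z_n(s_n)|\le C(1+Y_n)^2. \tag{13}$$

The absolute values of the last two quantities in (10) add up to $|Z_n(s_n)|$. Hence all three sequences are bounded in every $L_p$. This step did not use (A6).

*The limit problem.* The bound on $Y_n$ passes to $G$. So $\Lambda$ is coercive on $K_0$ and attains its minimum there.

Let $N$ be the kernel of $|\cdot|_*$. Almost surely, $G$ is constant on every set $K_0\cap(s+N)$. Each minimizer of $\Lambda$ therefore lies in the set $K_1$ of those $s\in K_0$ that minimize the quadratic form on $K_0\cap(s+N)$. By the Karush–Kuhn–Tucker conditions, $K_1$ is a finite union of polyhedra. By strict convexity, distinct $s,s'\in K_1$ satisfy $|s-s'|_*>0$.

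A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer [10, Lemma 2.6]. Applied on $K_1$, this proves uniqueness.

*Convergence.* Uniformly on bounded subsets of $K$,

$$\Lambda_n(s)=\delta^{-1}\langle\gamma,s\rangle+\tfrac12\langle As,s\rangle+Z_n(s)+o(1).$$

With probability tending to one $s_n\in K$, and $\langle\gamma,s_n\rangle=O_{\mathbb P}(\delta)$. Let $s_n'$ be the projection of $s_n$ onto $K_0$. By (11), $s_n-s_n'\to0$ in probability. Asymptotic equicontinuity gives

$$0\le\Lambda_n(s_n')-\Lambda_n(s_n)=-\delta^{-1}\langle\gamma,s_n\rangle+o_{\mathbb P}(1).$$

Hence $\delta^{-1}\langle\gamma,s_n\rangle\to0$ in probability, and $s_n'$ minimizes $\Lambda_n$ on $K_0$ up to $o_{\mathbb P}(1)$.

By Proposition 3, $\Lambda_n$ converges in distribution to $\Lambda$ on compact subsets of $K_0$. When the limit process is continuous and has a unique minimizer, any tight sequence of such approximate minimizers converges in distribution to that minimizer [22, Theorem 3.2.2]. This proves the first limit in (10). The second follows from the expansion of $F$. The third follows by minimizing over $K_0\cap\{\|s\|\le R\}$ and letting $R\to\infty$, using tightness. All moments converge by the first step.

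*Nondegeneracy.* If $s\in K_0$ and $|s|_*>0$, then $\lambda\mapsto G(\lambda s)$ is a nondegenerate Brownian motion. Almost surely $\Lambda(\lambda s)<0$ for some small $\lambda>0$. Therefore $\Lambda(s^*)<0$ and $s^*\ne0$. The statement about the bias uses $\mathbb EF_n(x^*)=v$. □

**Example 1** Let $\xi$ be standard normal, $\|a\|=1$, $X=[0,2]$ and

$$f_x(\xi)=cx+\min\{y\in\mathbb Z:\ y\ge0,\ y\ge\langle a,\xi\rangle-x\}.$$

Let $\varphi$ be the standard normal density on $\mathbb R$, and choose $c=\sum_{k\ge1}\varphi(k)$. Then $F'(x)=c-\sum_{k\ge0}\varphi(x+k)$ is strictly increasing on $X$. Thus $x^*=1$, $A=\sum_{k\ge1}k\varphi(k)$ and $|s|_*=c|s|$.

If $a$ has at least four nonzero components, (A1)–(A6) hold. For both sampling methods, $n^{1/3}(x_n-1)$ then converges in distribution to

$$(4c/A^2)^{1/3}\operatorname*{argmin}_{s\in\mathbb R}\,(s^2+\mathbb B(s)),$$

where $\mathbb B$ is a two-sided standard Brownian motion.

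If $a$ has only two nonzero components, $F$ is unchanged. But Proposition 4 below, applied to these two coordinates, and (12) give the better rate $n^{-3/8+\varepsilon}$ for scrambled nets. So the first part of (A6) cannot be dropped. In this example, the generic rotation that smooths the ANOVA terms in [11] makes the decisions asymptotically worse.

## 5 Error analysis for randomly shifted lattice rules

Let $n$ be prime and $z\in\{0,\dots,n-1\}^d$. The randomly shifted lattice rule with generating vector $z$ uses the points $U^i=\{iz/n+\triangle\}$, where $\triangle$ is uniform on the cube and the braces denote fractional parts. There are no independent digits to condition on. We replace Proposition 2 by a fourth moment estimate, in which frequencies are grouped by rank as in Rogers' mean value method [18].

**Theorem 2** *Assume (A1)–(A6), $m=1$, and that $\xi$ is standard normal. Suppose that no $a_w(x^*)$, $w\in\mathcal W_1$, has a zero component, and that $|s|_*>0$ for some $s\in K_0$. For every $\beta\in(0,1)$ there are $c_0,C>0$ such that, for all sufficiently large primes $n$, at least $\beta n^d$ generating vectors satisfy*

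$$c_0\,n^{-1/3}(\log n)^{-4}\le\big(\mathbb E_\triangle|x_n-x^*|^2\big)^{1/2}\le C\,n^{-1/3}\log n.$$

*Proof* The assumptions imply $d\ge4$. Draw $z$ uniformly and independently of $\triangle$. Until the last step, expectations refer to both. In $L_2$ we have

$$S(g)=n\sum_{k\ne0,\ \langle k,z\rangle\equiv0\ (\mathrm{mod}\ n)}\hat g(k)\,e^{2\pi\mathrm i\langle k,\triangle\rangle}.$$

*Second moments.* The congruence has probability $1/n$ unless $k\in n\mathbb Z^d$. Hence

$$\mathbb ES(g)^2\le n\|g\|_2^2+n^2\sum_{0\ne k\in n\mathbb Z^d}|\hat g(k)|^2.$$

The last sum is the variance of the randomly shifted product rectangle rule with mesh $1/n$. Let $g$ be one of the functions in Lemma 4. By Lemma 2(c), this rule integrates $g\mathbf 1\{\|\xi\|_\infty\le\log n\}$ with error $O(n^{-1}\log^3n)$ for every shift. The rest of $g$ has $L_2$ norm $O(1/n)$.

So Lemma 4 applies with $p=2$ and $\eta_n=n^{-1}\log^6n$. Since $m=1$ and $X$ is bounded,

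$$\Big\|\sup_{|x-x^*|\le r}|S(f_x-f_{x^*})|\Big\|_2\le C\sqrt{nr}\,\log n\qquad(r\ge n^{-1/2}). \tag{14}$$

Consequently $\|Y_n\|_2\le C\log n$, and (13) gives

$$\|x_n-x^*\|_2\le Cn^{-1/3}\log n. \tag{15}$$

*A test function.* Fix $s\in K_0$ with $|s|_*>0$. Put $\eta=n^{-1/3}/\log n$ and $g=f_{x^*+\eta s}-f_{x^*}$.

Some hyperplane $H=\{\theta_w(x^*,\cdot)=k_0\}$ has a nonempty relatively open part that meets no other member of $\mathcal H$ and on which $\sigma_H\langle v_H,s\rangle\ne0$. Let $a=a_w(x^*)$, and let $\vartheta$ be the function $\theta_w(x^*,\cdot)-k_0$ in cube coordinates. Its gradient has the entries $a_j/\varphi(\xi_j)$. Its Hessian is diagonal, with entries $a_j\xi_j/\varphi(\xi_j)^2$.

The bordered Hessian shows that $\{\vartheta=0\}$ has nonzero Gaussian curvature wherever all $\xi_j\ne0$ and $\sum_ja_j/\xi_j\ne0$. This rational function has a pole on $H$ along $\xi_1=0$, so it does not vanish identically there. Such points are therefore dense in $H$. Choose one in the open part above.

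By (4), there are a small neighbourhood $O$ of this point, a number $c_1>0$ and a choice of sign with the following property. For large $n$, the function $g$ has constant sign and $|g|\ge c_1$ on $O\cap\{0<\pm\vartheta<c_1\eta\}$.

Choose smooth functions $\chi,\omega\ge0$ with compact supports in $O$ and $(0,c_1)$, where $\chi$ is positive at the chosen point and $\omega\ne0$. Let $\psi_0$ be $\chi\,\omega(\pm\vartheta/\eta)$ multiplied by the sign of $g$. Then

$$\int g\psi_0\ge c_0\eta,\qquad\|\psi_0\|_4^4\le C\eta,\qquad\|\nabla\psi_0\|_2^2\le C/\eta.$$

A smooth compactly supported measure on a hypersurface with nonzero Gaussian curvature has Fourier transform $O(\|k\|^{-(d-1)/2})$ [20, Chap. VIII, Sect. 3]. This stationary phase bound is uniform over the nearby level surfaces of $\vartheta$. The coarea formula therefore gives

$$|\hat\psi_0(k)|\le C\eta(1+\|k\|)^{-(d-1)/2}.$$

For a small fixed $\lambda>0$, put $R=1/(\lambda\eta)$. Let $\psi$ be the part of the Fourier series of $\psi_0$ with $\lambda/\eta<\|k\|_\infty\le R$. The bounds on $\hat\psi_0$ and $\nabla\psi_0$ give $\|\psi-\psi_0\|_2^2\le C\lambda\eta$ for large $n$. Recall that $\|g\|_2^2\le C\eta$, and that cubical partial sums are uniformly bounded on $L_4$ by M. Riesz's theorem. Fixing $\lambda$ small enough, we obtain

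$$\int g\psi\ge c_0\eta,\qquad\|\psi\|_4^4\le C\eta,\qquad|\hat\psi(k)|^2\le C\eta R^{-d}. \tag{16}$$

Note that $R\asymp n^{1/3}\log n$, so $2R^2<n$ for large $n$.

*The fourth moment.* We have

$$\mathbb ES(\psi)^4=\sum_{k^1+\dots+k^4=0}n^{4-\mathrm{rk}}\prod_{\mu=1}^4\hat\psi(k^\mu),$$

where $\mathrm{rk}\in\{1,2,3\}$ is the rank modulo $n$ of the matrix with rows $k^1,k^2,k^3$. Replacing $\mathrm{rk}$ by $3$ in every term would give $n\|\psi\|_4^4$. Let $N_i$ count the integer $3\times d$ matrices with entries in $[-R,R]$ and rank $i$ modulo $n$. By (16),

$$\mathbb ES(\psi)^4\le Cn\eta+C\eta^2R^{-2d}(n^2N_2+n^3N_1).$$

We count by columns (compare [9]). If a lattice of rank $i$ and determinant $D$ has $i$ independent points in $[-R,R]^3$, then it has at most $CR^i/D$ points there. This follows by comparing volumes, since it has a fundamental domain of diameter $O(R)$.

The columns of a matrix of real rank $i\in\{1,2\}$ lie in $\mathbb Ze$ or in $\mathbb Z^3\cap e^\perp$, respectively, for a primitive $e\in\mathbb Z^3$. Both lattices have determinant $\|e\|$. Since $d>3$, the number of such matrices is at most

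$$\sum_e(CR^i/\|e\|)^d\le CR^{id}.$$

Matrices of real rank $3$ and rank $2$ modulo $n$ have their columns in one of $n^2+n+1$ sublattices of index $n$. There are at most $Cn^2(R^3/n)^d\le CR^{2d}$ of them. Finally, rank $1$ modulo $n$ implies real rank $1$, because $2R^2<n$.

Thus $N_2\le CR^{2d}$ and $N_1\le CR^d\le CR^{2d}/n$, and

$$\|S(\psi)\|_4\le C\sqrt{n\eta}. \tag{17}$$

*The covariance for fixed $z$.* Let

$$\kappa(z)=\mathbb E_\triangle\big(S(g)S(\psi)\big)=n^2\sum_k\hat g(k)\overline{\hat\psi(k)}\,\mathbf 1\{\langle k,z\rangle\equiv0\}.$$

Its mean is $n\int g\psi\ge c_0n\eta$. Since $2R^2<n$, the indicators of two nonparallel frequencies are independent. Each frequency is parallel to at most $2R$ frequencies. By (16),

$$\operatorname{Var}\kappa\le2Rn^3\sum_k|\hat g(k)\hat\psi(k)|^2\le C(n\eta)^2\,nR^{1-d}=o((n\eta)^2).$$

*Conclusion.* Put $r=\eta/\log^3n$. By Chebyshev's and Markov's inequalities, at least $\beta n^d$ vectors $z$ have both of the following properties, with constants depending on $\beta$:

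- $\kappa(z)\ge c_0n\eta$.
- The bounds (14) for this $r$, (15), (17) and $\|S(g)\|_2\le C\sqrt{n\eta}$ hold conditionally on $z$.

Fix such a $z$. Hölder's inequality gives $\|S(g)\|_{4/3}\ge c_0\sqrt{n\eta}$. Since $\|Y\|_{4/3}^2\le\|Y\|_1\|Y\|_2$, we also have $\|S(g)\|_1\ge c_0\sqrt{n\eta}$. As $S(g)$ has mean zero, the Paley–Zygmund inequality for its negative part yields a constant $c_2>0$ with

$$\mathbb P_\triangle\big(S(g)\le-2c_2\sqrt{n\eta}\big)\ge2c_2.$$

Because $s\in K_0$, we have $n(F(x^*+\eta s)-v)=O(n\eta^2)=o(\sqrt{n\eta})$. The supremum in (14) has $L_2$ norm $O(\sqrt{n\eta/\log n})$, and $F\ge v$ on $X$. So, for large $n$ and with probability at least $c_2$,

$$n\big(F_n(x^*+\eta s)-F_n(x^*)\big)<-c_2\sqrt{n\eta}<\inf_{|x-x^*|\le r}n\big(F_n(x)-F_n(x^*)\big).$$

On this event $|x_n-x^*|>r=n^{-1/3}(\log n)^{-4}$. □

## 6 Optimal values and a corrected decision

We return to scrambled nets and put $\alpha=\frac12+\frac1{2d}$. This is the exponent familiar from stratified sampling of a jump (see, for example, [5]). We need it uniformly in $x$ and for unbounded integrands.

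**Proposition 4** *Assume (A1)–(A4) and $d\ge2$. For scrambled nets and every $\varepsilon>0$,*

$$\|v_n-v\|_2\le\Big\|\sup_X|F_n-F|\Big\|_2\le C_\varepsilon n^{-\alpha+\varepsilon}.$$

*Only the first half of (N) is needed.*

*Proof* Partition $(0,1)$ into the maximal $b$-adic intervals whose closures avoid $0$ and $1$. Each length occurs at most $2b$ times. Hence the products $V$ of these intervals satisfy $\sum_V|V|^\lambda<\infty$ for every $\lambda>0$. All moments of $\rho$ are finite, so $\phi^{-1}(V)\subset[-R_V,R_V]^d$ with $1\le R_V\le C_\lambda|V|^{-\lambda}$ for every $\lambda>0$.

If $n|V|\ge b^\tau$, divide every side of $V$ into $b^i$ equal parts, where $i$ is maximal subject to $|V|b^{-di}\ge b^\tau/n$. Let $\bar g$ be the average of $f_x\mathbf 1_V$ on the resulting boxes. Then $S(\bar g)=0$, and Lemma 2(c) gives

$$\|f_x\mathbf 1_V-\bar g\|_1\le CR_V^3|V|b^{-i}.$$

If $n|V|<b^\tau$, put $\bar g=0$. In both cases, for every $p\ge2$,

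$$n\|f_x\mathbf 1_V-\bar g\|_p^p\le CR_V^{3p}(n|V|)^{1-1/d}.$$

For $p$ a power of two, Lemma 3 yields

$$\|S(f_x\mathbf 1_V)\|_p\le CR_V^3|V|^{(1-1/d)/p}\,n^{1-\alpha}.$$

Summing over $V$ gives $\|S(f_x)\|_p\le Cn^{1-\alpha}$ uniformly in $x$.

Now take a $1/n$-dense subset of $X$ with $O(n^m)$ points, and apply Lemma 4 with $r=1/n$ around each of them. This gives $\|\sup_X|S(f_x)|\|_p\le Cn^{1-\alpha+m/p}$. It remains to choose $p>m/\varepsilon$. □

Under the assumptions of Theorem 1, the Monte Carlo optimal value has error of exact order $n^{-1/2}$ unless $f_{x^*}$ is almost surely constant. This follows from the third limit in (10). So scrambled nets do improve the optimal value.

This accuracy can be transferred to the decision by smoothing, an idea used for cube root estimators in statistics [7]. Fix an integer $k\ge2$. Let $Y$ be a finite subset of the unit ball of $\mathbb R^m$ on which interpolation by polynomials of degree at most $k$ is uniquely solvable. Put $\eta=n^{-\alpha/(k+1)}$.

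If the closed ball of radius $\eta$ around $x_n$ lies in $X$, let $P_n$ be the polynomial interpolating $F_n$ on $x_n+\eta Y$, and let $\tilde x_n$ be a measurable minimizer of $P_n$ on that ball. Otherwise put $\tilde x_n=x_n$. The step requires $\binom{m+k}{k}$ evaluations of $F_n$ and no new scenarios.

**Theorem 3** *Assume (A1)–(A5) and $d\ge2$. Let $x^*$ be an interior point of $X$, and let $F$ be $k+1$ times continuously differentiable near $x^*$. For scrambled nets and every $\varepsilon>0$,*

$$\big(\mathbb E\|\tilde x_n-x^*\|^2\big)^{1/2}\le C_\varepsilon\,n^{-\alpha k/(k+1)+\varepsilon}.$$

*The exponent $\alpha k/(k+1)$ exceeds $\frac13$, and it exceeds $\frac12$ if $k>d$.*

*Proof* We have $\eta\ge n^{-1/4}$. By (13), the probability that $\|x_n-x^*\|>\eta$ decays faster than any power of $n$. Since $X$ is bounded, this event may be ignored. Outside it, and for large $n$, the ball contains $x^*$ and lies in the part of $X$ where $F$ is smooth.

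Let $e_n=\sup_X|F_n-F|$. At the nodes, $P_n$ differs from the Taylor polynomial of $F$ of degree $k$ at $x_n$ by at most $e_n+C\eta^{k+1}$. Rescaling and the equivalence of norms on polynomials give

$$\|\nabla(P_n-F)\|\le C(e_n/\eta+\eta^k)$$

on the ball. By (12) and $P_n(\tilde x_n)\le P_n(x^*)$,

$$c_0\|\tilde x_n-x^*\|^2\le(F-P_n)(\tilde x_n)-(F-P_n)(x^*)\le C(e_n/\eta+\eta^k)\|\tilde x_n-x^*\|.$$

Proposition 4 completes the proof. □

## 7 Discussion and conclusions

For mixed-integer recourse, an accurate optimal value is not evidence of an accurate decision. Under (A1)–(A6), and provided a critical direction displaces a jump, scrambled nets improve the rate for the value. They leave the limit distribution of the decision, its expected optimality gap and the bias as they are under Monte Carlo sampling. For smooth expected costs and interior solutions, Theorem 3 shows that the scenarios contain enough information for a much better decision.

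The results are asymptotic in $n$ for a fixed program. If one or two principal components carry almost all of the variance, as in the experiments of [11], large sample sizes may be needed before the limit becomes visible. The results therefore do not conflict with those experiments.

Several cases are not settled here. Theorem 1 does not cover random linear scrambling, which was used in the experiments of [11], or jump hyperplanes involving exactly three coordinates. Theorem 2 gives neither a limit distribution nor a result for $m>1$. It concerns most generating vectors, and it makes no claim about the particular vector returned by a component-by-component construction.

## References

1. Burkholder, D.L.: Sharp inequalities for martingales and stochastic integrals. Astérisque **157–158**, 75–94 (1988)
2. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)
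3. Eichhorn, A., Römisch, W.: Stochastic integer programming: limit theorems and confidence intervals. Math. Oper. Res. **32**, 118–135 (2007)
4. He, Z., Wang, X.: On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. SIAM J. Numer. Anal. **53**, 2488–2503 (2015)
5. He, Z., Zhu, L.: Asymptotic normality of extensible grid sampling. Stat. Comput. **29**, 53–65 (2019)
6. Homem-de-Mello, T.: On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling. SIAM J. Optim. **19**, 524–551 (2008)
7. Horowitz, J.L.: A smoothed maximum score estimator for the binary response model. Econometrica **60**, 505–531 (1992)
8. Janson, S.: Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. Ann. Probab. **16**, 305–312 (1988)
9. Katznelson, Y.R.: Integral matrices of fixed rank. Proc. Am. Math. Soc. **120**, 667–675 (1994)
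10. Kim, J., Pollard, D.: Cube root asymptotics. Ann. Stat. **18**, 191–219 (1990)
11. Leövey, H., Römisch, W.: Quasi-Monte Carlo methods for two-stage stochastic mixed-integer programs. Math. Program. **190**, 361–392 (2021)
12. Liu, Y.: Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis. arXiv:2405.05181
13. Loh, W.-L.: On the asymptotic distribution of scrambled net quadrature. Ann. Stat. **31**, 1282–1324 (2003)
14. Melnikov, O., Milz, J.: Randomized quasi-Monte Carlo methods for risk-averse stochastic optimization. arXiv:2408.02842
15. Nguyen, H.D., Westerhout, J., Guo, X.: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153
16. Owen, A.B.: Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Lecture Notes in Statistics, vol. 106, pp. 299–317. Springer, New York (1995)
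17. Owen, A.B.: Scrambling Sobol' and Niederreiter–Xing points. J. Complex. **14**, 466–489 (1998)
18. Rogers, C.A.: Mean values over the space of lattices. Acta Math. **94**, 249–287 (1955)
19. Rosenthal, H.P.: On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Isr. J. Math. **8**, 273–303 (1970)
20. Stein, E.M.: Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton (1993)
21. Tezuka, S.: On the discrepancy of generalized Niederreiter sequences. J. Complex. **29**, 240–247 (2013)
22. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
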